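\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\normal}{\mathsf{N}}

\begin{document}

\title{A sharp tractability threshold for minimum complexity interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
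Interpolation by an infinitely wide two-layer network is tractable, for regular features, when the output weights are penalized by $|a|^p$ with $p>1$. It is $\NP$-hard in the worst case for the penalty $|a|$. We ask where in between the problem becomes hard when the covariates are random. For ReLU features, $n$ uniform covariates in dimension $d$, and the norm induced by a penalty growing like $|a|\log^\beta|a|$ with $\beta>1/2$, the answer is a threshold in the sample size at $n=d^{2\beta}$. For the entropy it is $n=d^2$.

Below the threshold, polynomially many random features solve the problem for every choice of labels, and the predictor obeys the polynomial approximation barrier of kernel methods. Above it, the interpolator learns every network of bounded $\cF_1$ norm, but computing its norm is $\NP$-hard under a randomized reduction, even from i.i.d.\ noiseless samples of a polynomial. The positive result rests on a sharp moment inequality: the span of $d^\kappa$ random neurons is hypercontractive like a space of polynomials of fractional degree $\kappa$.
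\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background: Between kernel methods and convex neural networks}

An infinitely wide two-layer network is a function
\[
f(x;a)=\int\sigma(\<x,w\>)\,a(w)\,\mu(\mathrm{d}w).
\]
Celentano, Misiakiewicz and Montanari \cite{CMM} studied the network that fits $n$ data points while minimizing $\int\rho(a)\de\mu$, for a convex penalty $\rho$. The choice $\rho(a)=a^2$ gives a kernel method. It is easy to compute, but from $n=d^\kappa$ points on the sphere it learns no component of the target of degree above $\kappa$ \cite{GMMM}. The choice $\rho(a)=|a|$ gives the $\cF_1$ norm of convex neural networks, which escape this barrier \cite{Bach}. It is proved in \cite{CMM} that, under regularity conditions on the features, the penalties $|a|^p$ with $p>1$ need only polynomially many random features, whereas the penalty $|a|$ leads to an $\NP$-hard problem.

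These two results do not meet. Many penalties lie between $|a|$ and all the powers $|a|^p$, among them the entropy. Moreover, the hardness result uses covariates built by a reduction, while the statistical comparison with kernels concerns random covariates. This suggests a question.
\begin{quote}
\emph{On random covariates, at what point does minimum complexity interpolation become hard? Does it break the kernel barrier before that point?}
\end{quote}

\subsection{A threshold in the sample size}

We use the model of the numerical experiment in \cite{CMM}:
\[
\sigma(t)=\max(t,0),\qquad \mu=\normal(0,I_d/d),\qquad x_1,\dots,x_n\sim_{iid}\P:=\mathrm{Unif}(\S^{d-1}(\sqrt d)).
\]
We take $n=\lfloor d^\kappa\rfloor$ with $\kappa>1$ fixed, and a penalty $\rho(a)\sim|a|\log^\beta|a|$ with $\beta>1/2$. Since $\rho$ is not homogeneous, its scale has to be fixed. We do so through the norm $\|a\|_\rho=\inf\{t>0:\int\rho(a/t)\de\mu\le1\}$, and study
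\begin{equation}\label{eq:problem}
R:=\min\big\{\|a\|_\rho:\ f(x_i;a)=y_i\ \ \forall i\le n\big\}.
\end{equation}
The minimizer $\hat a$ is the interpolator of \cite{CMM} for the penalty $\rho(\cdot/R)$. For a power penalty it would be their $\cF_p$ interpolator. We write $\hat f=f(\cdot\,;\hat a)$. The computational and statistical behavior of \eqref{eq:problem} change at the same exponent:
\begin{center}
\begin{tabular}{l|l|l}
 & $\kappa<2\beta$ & $\kappa>2\beta$\\ \hline
computing $R$ & polynomial time & $\NP$-hard\\
computing $\hat f$ & polynomial time & hard under learning with errors\\
what $\hat f$ learns & nothing of degree above $\kappa$ & every target of bounded $\cF_1$ norm
\end{tabular}
\end{center}
So in this family, interpolation becomes hard exactly when it breaks the kernel barrier.

\subsection{Dual functions and their moments}

The location of the threshold is easy to guess. The kernel interpolator fits bounded labels at cost $O(\sqrt n)$. To imitate one neuron, $a$ must concentrate on a set of measure about $e^{-d}$, which costs about $d^\beta$. The two costs cross at $n=d^{2\beta}$.

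Below the threshold we must exclude concentration at every scale and for every label vector. We do this for the functions that appear in the dual problem,
\[
g_\lambda(w)=\<\lambda,\phi_n(w)\>,\qquad \phi_n(w)=\big(\sigma(\<x_i,w\>)\big)_{i\le n},
\]
by proving $\|g_\lambda\|_{L^q}\le Cq^{\kappa/2}\|g_\lambda\|_{L^2}$ for all $\lambda\in\R^n$ and $q\ge2$. The dual norm of $\|\cdot\|_\rho$ is comparable to $\sup_qq^{-\beta}\|g\|_{L^q}$. When $\kappa<2\beta$ it is therefore governed by bounded $q$, that is, by weights that random sampling finds. When $\kappa>2\beta$ it can be governed by $q\asymp d$, and we show that this suffices to encode graph coloring in the labels alone.

Section \ref{sec:related} reviews earlier work. Sections \ref{sec:main} and \ref{sec:hard} state the results, and Section \ref{sec:examples} gives two examples. Section \ref{sec:proof} derives tractability from the moment inequality. The remaining proofs are in the appendices.

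\section{Related work}\label{sec:related}

The closest work is \cite{CMM}, from which we take the problem and the strategy of arguing in the dual. Its approximation theorem assumes that the conjugate $\rho^*$ grows polynomially, while here $\rho^*(b)$ grows roughly like $\exp(b^{1/\beta})$. Chen, Long and Wu \cite{CLW} obtain sharp random features rates for $\cF_p$ with $p>1$, and tensor kernels apply when $p/(p-1)$ is an even integer \cite{SSR}. Neither covers our penalties. The risk of minimum norm interpolation for general norms has been studied in linear models \cite{KZSS,KB,BS}. Hypercontractivity enters the analysis of kernel methods in \cite{MMM}, as a property of the top eigenspaces of the kernel. Our inequality concerns the whole span of the features.

Known $\NP$-hardness proofs for training, from \cite{BR} to \cite{CMM}, construct the covariates. For Gaussian covariates with $n\asymp d$, Kim and Pilanci \cite{KP} approximate the optimum of weight decay training within a factor $O(\sqrt{\log n})$ in polynomial time. Learning periodic neurons from Gaussian covariates is hard under lattice assumptions \cite{SZB,GVV}, and Corollary \ref{cor:lwe} adapts that argument. We know of no earlier $\NP$-hardness result for minimum norm interpolation from i.i.d.\ uniform covariates, nor of a matching tractable regime.

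Our reduction uses a witness whose local statistics can be simulated. This idea comes from zero knowledge proofs and private circuits \cite{KPT,ISW}. Broadbent and Grilo \cite{BG} used it to prove hardness of a marginal consistency problem.

\section{The interpolator on the two sides of the threshold}\label{sec:main}

\subsection{Setting and dual problem}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the norm of $L^q(\mu)$, and $\|\cdot\|_\P$ for that of $L^2(\P)$. The matrix $X$ has rows $x_i$, and $f(X)=(f(x_i))_{i\le n}$. We let $P_j$ be the projection on spherical harmonics of degree $j$, and set
\[
[g]_\theta=\sup_{q\ge2}q^{-\theta}\|g\|_q .
\]
Constants $C,c>0$ depend only on fixed parameters such as $\rho$ and $\kappa$. ``With high probability'' (w.h.p.) refers to $d\to\infty$. Throughout we assume the following.
\begin{description}
\item[PEN($\beta$)] \emph{(Logarithmic growth)} The penalty is even and $C^2$, with $\rho(0)=0$ and $c(1+|x|)^{-2}\le\rho''(x)\le C$. For some $\beta>1/2$, as $x\to\infty$,
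\[
\rho(x)=x(\log x)^\beta\big(1+O((\log x)^{-1/2})\big).
\]
\end{description}
An example is $\rho(x)=|x|(\log^\beta(e+|x|)-1)$. Let $s=(\rho')^{-1}=(\rho^*)'$. From Fenchel's equality and $\rho(x)/x\le\rho'(x)\le\rho(2x)/x$ for $x>0$, we get
\begin{equation}\label{eq:s}
\rho(s(b))+\rho^*(b)=b\,s(b),\qquad \log|s(b)|\le|b|^{\frac1\beta}+C|b|^{\frac1{2\beta}}+C,\qquad b^2\le C+C\rho(s(b)).
\end{equation}
Young's inequality gives the first bound below for every $t>0$. The second follows from \eqref{eq:s} by taking $t=C[g]_\beta$:
\begin{equation}\label{eq:young}
\Big|\int ag\de\mu\Big|\le t\,\|a\|_\rho\Big(1+\int\rho^*(g/t)\de\mu\Big),\qquad \Big|\int ag\de\mu\Big|\le C\|a\|_\rho[g]_\beta .
\end{equation}

Let $G=XX^{\mathsf T}/d$, with principal submatrices $G_S$, and let $\delta=\sqrt{\log d/d}$. The standard bound on the norm of a matrix with sub-Gaussian rows \cite[Theorem 4.6.1]{Ver} and union bounds show that w.h.p.
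\begin{equation}\label{eq:gram}
\|X\|_\op\le C\sqrt n,\qquad \max_{i\ne j}|G_{ij}|\le C\delta,\qquad \|G_S\|_\op\le C(1+|S|\delta^2)\quad\forall S\subseteq[n].
\end{equation}
The kernel matrix is $K_n=\int\phi_n\phi_n^{\mathsf T}\de\mu=\sum_j\sigma_j^2G^{\circ j}/j!$, where $G^{\circ j}$ is the entrywise power and the Hermite coefficient $\sigma_j$ of the ReLU is nonzero for every even $j$. For a fixed $j>2\kappa$, \eqref{eq:gram} gives $\|G^{\circ j}-I_n\|_\op\to0$. Hence $K_n\succeq cI_n$. Since $\rho(x)\le Cx^2$, it follows that for every $v\in\R^n$ the function $b=g_{K_n^{-1}v}$ satisfies
\begin{equation}\label{eq:correct}
f(X;b)=v,\qquad \|b\|_\rho\le C\|b\|_2=C|K_n^{-1/2}v|\le C|v| .
\end{equation}

The finite width problem is \eqref{eq:problem} with $\mu$ replaced by the empirical measure of $w_1,\dots,w_N\sim_{iid}\mu$. We denote its value, solution and predictor by $R_N$, $\hat a_N$ and $\hat f_N$.

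\begin{lemma}\label{lem:dual}
Let $K_n\succ0$ and $y\ne0$. Problem \eqref{eq:problem} has a unique solution, of the form $\hat a=R\,s(g_\lambda)$. The function $\hat a/R$ minimizes $\int\rho(a)\de\mu$ among interpolants of $y/R$, and the minimum is $1$. The same holds at finite width if the empirical kernel matrix is invertible.
\end{lemma}
\begin{proof}
The function $\Phi(\lambda)=\int\rho^*(g_\lambda)\de\mu$ is finite and differentiable by \eqref{eq:s}, because $1/\beta<2$. It grows at least quadratically, because $\rho^*(b)\ge cb^2$. So for each $v$ the function $\<\lambda,v\>-\Phi(\lambda)$ has a maximizer, at which $s(g_\lambda)$ interpolates $v$. By Young's inequality and strict convexity, this is the unique interpolant of least cost, and its cost is $\Phi^*(v)$. The function $\Phi^*$ is finite and convex, and vanishes only at $0$. Hence $\Phi^*(y/t)=1$ for exactly one $t>0$, and this $t$ is $R$.
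\end{proof}

\subsection{General theorems}

\begin{theorem}[Below the threshold]\label{thm:below}
Let $\kappa<2\beta$ and $\ell=\lfloor\kappa\rfloor$. W.h.p.\ over $X$, the following hold for every $y\ne0$.
\begin{itemize}
\item[(a)] We have $c|K_n^{-1/2}y|\le R\le C|K_n^{-1/2}y|$ and $\|P_{>\ell}\hat f\|_\P\le Cd^{-(\ell+1)/2}|y|$.
\item[(b)] Let $\eps\in(0,1)$ and $N\le e^{d/4}$. With probability at least $1-Cn/(N\eps^2)-Ce^{-d/4}$ over the weights,
\[
|R_N-R|\le\eps R,\qquad \|\hat f_N-\hat f\|_\P\le\eps R .
\]
\end{itemize}
\end{theorem}

The finite width problem is a convex program in $N$ variables, and $R\le C|y|$. If $\rho$ can be evaluated efficiently, part (b) thus yields $R$ and $\hat f$ to any inverse polynomial accuracy in polynomial time. For $|y|=O(\sqrt n)$, part (a) gives $\|\hat f-f_*\|_\P\ge\|P_{>\ell}f_*\|_\P-o(1)$ for every $f_*$. In particular, not even a single neuron is learned.

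\begin{theorem}[Above the threshold]\label{thm:above}
Let $\kappa>2\beta$. W.h.p.\ over $X$ the following holds. Let $f_*=\int\sigma(\<\cdot,u\>)\tau(\mathrm du)$ for any signed measure $\tau$ on $\S^{d-1}(1)$ with total variation at most $B$, and let $y=f_*(X)+\xi$ for any $\xi\in\R^n$. Then
\[
\|\hat f-f_*\|_\P\le C(\log d)^{\beta+3}\,\frac{Bd^\beta+|\xi|}{\sqrt n}.
\]
\end{theorem}

Theorem \ref{thm:below} is a consequence of the next inequality, which does not involve the penalty.

\begin{theorem}[Fractional hypercontractivity]\label{thm:hyper}
Let $\kappa>1$ be a non-integer and $n\le d^\kappa$. W.h.p.\ over $X$,
\[
\|g_\lambda\|_q\le Cq^{\kappa/2}\|g_\lambda\|_2\qquad\text{for all }\lambda\in\R^n\text{ and all }q\ge2 .
\]
\end{theorem}

\begin{remark}
The exponent is optimal for $n=\lfloor d^\kappa\rfloor$. If it could be lowered to $\theta<\kappa/2$, the proof of Theorem \ref{thm:below}(a) would apply with $\max(\theta,1/2)<\beta<\kappa/2$. This would contradict Theorem \ref{thm:above} for a single neuron.
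\end{remark}

\begin{remark}
We do not treat the critical case $\kappa=2\beta$. Theorem \ref{thm:below} also uses the normalization in \eqref{eq:problem}, and we make no claim of polynomial width for other scalings of $\rho$.
\end{remark}

\section{$\NP$-hardness on random covariates}\label{sec:hard}

In this section $\beta$ and $\kappa$ are fixed rationals, and real inputs are given to polynomially many bits.

\begin{theorem}\label{thm:hard}
Let $\kappa>2\beta$ and $\eps>0$. There is a constant $D$ for which the following holds. Suppose that a randomized polynomial time algorithm receives $(x_i,f_*(x_i))_{i\le n}$ and returns $R$ within a factor $1\pm d^{-\eps}$. Suppose that it succeeds with probability at least $2/3$, over $X$ and its own coins, for every polynomial $f_*$ of degree at most $D$ in at most $d^\eps$ coordinates. Then $\NP\subseteq\BPP$.
\end{theorem}

We outline the proof, which is in Appendix \ref{app:hard}. Given a graph, we build a harmonic polynomial $F$ whose maximum on the sphere is $1$ if the graph is 3-colorable, and noticeably smaller otherwise. The maximizers include encodings $u$ of the colorings. We would like $f_*$ to be an average of smoothed neurons pointing along these encodings. Such a target has a small norm, while in the absence of a coloring the multipliers $\lambda_i\propto F(x_i)$ certify a large one. The condition $\kappa>2\beta$ is what makes the sampling error of this certificate negligible.

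The obstacle is that the reduction must compute the labels without knowing a coloring. We randomize the encoding so that the moments of $u$ up to order $D$ do not depend on the coloring. The part of the average of degree at most $D$ can then be computed, and the rest is so small that the kernel interpolator absorbs it.

Theorem \ref{thm:hard} concerns the optimal value, as does the hardness result of \cite{CMM}. Its targets are easy to learn by polynomial regression. For the predictor we use the standard learning with errors assumption with short secrets \cite{Reg,ACPS}.
\begin{description}
\item[LWE] Let $M\in[k^4,2k^4]$ be prime. Let the entries of $\mathsf s\in\mathbb Z^k$ and the errors $e_i$ be independent discrete Gaussians of width $3\sqrt k$, and let the $\mathsf a_i$ be uniform in $\mathbb Z_M^k$. No polynomial time algorithm distinguishes polynomially many pairs $(\mathsf a_i,\<\mathsf a_i,\mathsf s\>+e_i\bmod M)$ from uniform pairs with constant advantage.
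\end{description}

\begin{corollary}\label{cor:lwe}
Let $\kappa>2\beta$ and assume LWE. No polynomial time algorithm returns, with probability at least $2/3$, an efficiently computable $\tilde f$ with $\|\tilde f-\hat f\|_\P\le1/10$, for every law of i.i.d.\ data with $x_i\sim\P$ and $\E y_i^2\le1$.
\end{corollary}

\section{Examples}\label{sec:examples}

\subsection{The entropy penalty}

The hyperbolic entropy $\rho(x)=x\,\mathrm{arcsinh}(x)-\sqrt{1+x^2}+1$ satisfies PEN(1). Up to a scale set by the initialization, it is the implicit penalty of gradient flow when the output weights are written as differences of squares \cite{Wood}. Take $y_i=\sigma(\<w_*,x_i\>)$ with $|w_*|=1$. For $n=d^\kappa$ with $\kappa<2$, the interpolator is computable in polynomial time and is asymptotically an affine function. For $\kappa>2$, its squared test error is $O(d^2\log^8d/n)$, but the problem with general labels is $\NP$-hard.

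\subsection{The $\cF_1$ norm}

The $\cF_1$ problem is to minimize the total variation of a signed measure $\tau$ on $\S^{d-1}(1)$ subject to $\int\sigma(\<x_i,u\>)\tau(\mathrm du)=y_i$ for all $i$. Our reduction shows that its hardness does not require adversarial covariates.

\begin{corollary}\label{cor:f1}
Theorem \ref{thm:hard} holds for the value of the $\cF_1$ problem, for every $\kappa>1$.
\end{corollary}

\section{Proof of Theorem \ref{thm:below}: Convergence below the threshold}\label{sec:proof}

Work on the event \eqref{eq:gram} and that of Theorem \ref{thm:hyper}, applied with a non-integer $\kappa'\in[\kappa,2\beta)$. By homogeneity we may assume $R=1$. Then $\hat a=s(g)$ with $g=g_\lambda$ and $\int\rho(\hat a)\de\mu=1$.

\medskip\noindent{\bf Step 1. Moments of the solution.}
The last bound in \eqref{eq:s} gives $\|g\|_2\le C$, so $[g]_{\kappa'/2}\le C$. Since $2/\kappa'>1/\beta$, we get $\int\exp(A|g|^{1/\beta})\de\mu\le C(A)$ for every $A$. Put $m(w)=\sup_{|b-g(w)|\le1}s'(b)$, and note that $s'=1/\rho''(s)\le C(1+|s|)^2$. By \eqref{eq:s},
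\begin{equation}\label{eq:moments}
\|\hat a\|_4+\|\rho(\hat a)\|_2+\|\rho^*(g)\|_2+\|m\|_2\le C .
\end{equation}
The least $L^2$ norm of an interpolant is $|K_n^{-1/2}y|$, so $|K_n^{-1/2}y|\le\|\hat a\|_2\le CR$. The reverse inequality is \eqref{eq:correct}. By \eqref{eq:funk} in Appendix \ref{app:tools}, $\|P_{>\ell}\hat f\|_\P\le Cd^{-(\ell+1)/2}\|\hat a\|_2$. Since $\|\hat a\|_2\le CR\le C|y|$, this proves (a).

\medskip\noindent{\bf Step 2. Concentration.}
We may assume that $\eps$ is small and $N\ge Cn$. Let $\hat\E$ be the average over $w_1,\dots,w_N$, and let $\psi=K_n^{-1/2}\phi_n$. Consider the following events.
\begin{enumerate}
\item $\hat\E\psi\psi^{\mathsf T}\succeq I_n/2$ and $\max_j|w_j|\le2$.
\item $|\hat\E[\hat a\psi]-K_n^{-1/2}y|\le\eps$ and $\|\hat\E[\hat a(w)\sigma(\<\cdot,w\>)]-\hat f\|_\P\le\eps$.
\item The averages of $\hat a^2$, $\rho(\hat a)$, $\rho^*(g)$ and $m$ are within $\eps$ of their means.
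\end{enumerate}
The vector $\psi$ is isotropic, and $\|\<v,\psi\>\|_4\le C|v|$ by Theorem \ref{thm:hyper}. For such vectors and $N\ge Cn$, the matrix bound in the first event fails with probability at most $2e^{-n}$ \cite[Theorem 1.1]{Oli}. Also $\mu(|w|>2)\le e^{-d/2}$. By Cauchy--Schwarz and \eqref{eq:moments}, $\int\hat a^2|\psi|^2\de\mu\le Cn$. So by Chebyshev's inequality the other two events fail with probability at most $Cn/(N\eps^2)$. Assume that all three hold.

\medskip\noindent{\bf Step 3. The value.}
By the first two events there is $b$ with $\hat\E b^2\le2\eps^2$ such that $\hat a+b$ interpolates $y$ at finite width. Since $\hat\E\rho(\hat a)\le1+\eps$, we get $R_N\le1+C\eps$. Conversely, by \eqref{eq:s} and the first bound of \eqref{eq:young} for the empirical measure,
\[
1+\int\rho^*(g)\de\mu=\<\lambda,y\>=\hat\E[\hat a_Ng]\le R_N\big(1+\hat\E\rho^*(g)\big).
\]
Hence $R_N\ge1-\eps$.

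\medskip\noindent{\bf Step 4. The predictor.}
Let $\Delta(a)=\hat\E[\rho(a)+\rho^*(g)-ag]$. This is the Bregman divergence from $\hat a$, so $\Delta(a)\le C\hat\E(a-\hat a)^2$. The term $\hat\E[ag]$ is the same for all interpolants of $y/R_N$. By Lemma \ref{lem:dual}, $a'=\hat a_N/R_N$ therefore minimizes $\Delta$ among them, and
\[
\Delta(a')\le\Delta\big((\hat a+b)/R_N\big)\le C\eps^2 .
\]
Let $\zeta=\mathrm{sign}(a'-\hat a)$. By Young's inequality and Taylor's formula,
\[
a'(g+\eps\zeta)\le\rho(a')+\rho^*(g+\eps\zeta)\le\rho(a')+\rho^*(g)+\eps\zeta\hat a+\eps^2m .
\]
Averaging gives $\eps\hat\E|a'-\hat a|\le\Delta(a')+C\eps^2$, and thus $\hat\E|\hat a_N-\hat a|\le C\eps$. Since $\|\sigma(\<\cdot,w_j\>)\|_\P\le2$, the second event yields $\|\hat f_N-\hat f\|_\P\le C\eps$. Dividing $\eps$ by a constant proves (b). \qed

\appendix

\section{Fractional hypercontractivity: Proof of Theorem \ref{thm:hyper}}

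Adding points only strengthens the claim, so let $n=\lfloor d^\kappa\rfloor$. Put $\ell=\lfloor\kappa\rfloor\ge1$ and fix $\theta\in(\ell/2,\kappa/2)$. Work on the events of \eqref{eq:gram} and Lemma \ref{lem:compare} (Appendix \ref{app:tools}). Let $g=g_\lambda$ with $|\lambda|=1$, so that $\|g\|_2\ge c$. We treat three ranges of $q$, with $c_0>0$ a small constant fixed in Step 3.

\medskip\noindent{\bf Step 1. The range $q\ge d$.}
We have $|g(w)|\le|Xw|\le C\sqrt n|w|$. Hence $\|g\|_q\le C\sqrt{nq/d}\le Cq^{\kappa/2}$.

\medskip\noindent{\bf Step 2. The range $d^{c_0}\le q\le d$.}
Let $p=q/(q-1)$ and $\|a\|_p\le1$. We must bound $\int ag\de\mu$. We use the notation of Appendix \ref{app:tools}. By H\"older's inequality, the radial average satisfies $\|\bar a\|_p\le(\int|w|^q\de\mu)^{1/q}\le C$. Hypercontractivity on the sphere gives
\[
\|P_j\bar a\|_2^2\le\|\bar a\|_p\|P_j\bar a\|_q\le Cq^{j/2}\|P_j\bar a\|_2,\qquad\text{so}\qquad\|P_j\bar a\|_2\le Cq^{j/2}.
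\]
Define $a_1(w)=(P_{\le\ell}\bar a)(w/|w|)/\E|w|$. Then $\|a_1\|_2\le Cq^{\ell/2}$, and $f_2:=f(\cdot\,;a-a_1)$ equals $P_{>\ell}f(\cdot\,;a)$.

We claim that $\|P_j\bar a\|_2^2/\mathsf d_j\le C(q/d)^{\ell+1}$ for all $j>\ell$. For $j\le2\ell+2$ this follows from the last display. For larger $j$, H\"older's inequality and \eqref{eq:gegen} give
\[
\frac{\|P_j\bar a\|_2^2}{\mathsf d_j}=\iint\bar a(\omega)\bar a(\omega')Q_j(\<\omega,\omega'\>)\de\omega\de\omega'\le\|\bar a\|_p^2\,\|Q_j(\<\omega,\omega'\>)\|_{L^q}\le C(q/d)^{\ell+1}.
\]
By \eqref{eq:funk} we obtain $n\|f_2\|_\P^2\le Cd^\kappa(q/d)^{\ell+1}\le Cq^\kappa$.

For every $h$ we have $|\int(a-a_1)h\de\mu|\le\|h\|_q+Cq^{\ell/2}\|h\|_2\le Cq^\theta[h]_\theta$. So $a-a_1\in Cq^\theta\cA_\theta$, and Lemma \ref{lem:compare} gives $|f_2(X)|\le Cq^{\kappa/2}+Cq^\theta\log^3n\le Cq^{\kappa/2}$. Therefore
\[
\int ag\de\mu=\int a_1g\de\mu+\<\lambda,f_2(X)\>\le Cq^{\kappa/2}\|g\|_2 .
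\]

\medskip\noindent{\bf Step 3. The range $q\le d^{c_0}$.}
It suffices to treat even integers $q\le2d^{c_0}$. We regard $g$ as a function of the standard Gaussian vector $\sqrt d\,w$, and write $\bar x_i=x_i/\sqrt d$ and $Z_i=\<x_i,w\>$.

Split $\lambda=\lambda'+\lambda''$, where $\lambda'$ keeps the entries larger than $d^{-1/4}$ in absolute value. There are at most $\sqrt d$ of them, so $g_{\lambda'}$ is $C$-Lipschitz by \eqref{eq:gram}. Gaussian concentration gives $\|g_{\lambda'}-\E g_{\lambda'}\|_q\le C\sqrt q$. Since $|\E g|\le\|g\|_2$, it remains to bound $h=g_{\lambda''}-\E g_{\lambda''}$, which satisfies $\|h\|_2\le C\|g\|_2$.

Fix an integer $D\ge4\kappa+8$, and let $\varphi$ be the part of the Hermite expansion of $\sigma$ of degree above $D$. Then $h=h_1+h_2$, where $h_2=\sum_i\lambda''_i\varphi(Z_i)$ and $h_1$ is a centered polynomial of degree at most $D$, orthogonal to $h_2$.

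\smallskip\emph{The polynomial part.} Lata{\l}a's inequality \cite{Lat}, in the form of \cite[Theorem 1.3]{AW}, states that
\[
\|h_1\|_q\le C\sum_{j=1}^D\sum_{\mathcal J}q^{|\mathcal J|/2}\|T_j\|_{\mathcal J},\qquad T_j=\E\nabla^jh_1=\sigma_j\sum_i\lambda''_i\bar x_i^{\otimes j}.
\]
Here $\mathcal J$ runs over partitions of $[j]$. If its blocks have sizes $j_1,\dots,j_m$, then $\|T_j\|_{\mathcal J}$ is the supremum of $\<T_j,U_1\otimes\dots\otimes U_m\>$ over tensors $U_l$ of order $j_l$ and unit Frobenius norm. Since $\|T_j\|_{\mathcal J}\le\|T_j\|_F\le\sqrt{j!}\,\|h_1\|_2$, partitions with $m\le\ell$ contribute at most $Cq^{\ell/2}\|g\|_2$.

Now let $m>\ell$, so that $m\ge2$. Fix $l$ and put $v_i=\<U_l,\bar x_i^{\otimes j_l}\>$. For every $S$, the Schur product theorem gives $\sum_{i\in S}v_i^2\le\|G_S^{\circ j_l}\|_\op\le\|G_S\|_\op$. By \eqref{eq:gram}, the $i$-th largest of the numbers $v_1^2,\dots,v_n^2$ is at most $C(1/i+\delta^2)$. Since $\ell+1>\kappa$,
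\[
\sum_i|\lambda''_i||v_i|^m\le Cd^{-1/4}\log n+C\sqrt n\,\delta^{\ell+1}\le Cd^{-c}.
\]
By the arithmetic-geometric mean inequality over $l$, we get $\|T_j\|_{\mathcal J}\le Cd^{-c}$. For $c_0$ small, these partitions contribute at most $1$.

\smallskip\emph{The remainder.} We use a variant of an estimate of Taqqu \cite{Taq}. Let $\mathsf U_t$ be the operator with $\mathsf U_t\He_j=t^j\He_j$. Take a set $S$ of at most $q$ indices, and let $\eta=Cq\delta$. For $c_0$ small, $q\eta\le d^{-1/4}$. The matrix on $S$ with unit diagonal and off-diagonal entries $G_{ij}/\eta$ is diagonally dominant. So $(Z_i)_{i\in S}$ has the law of $(\sqrt\eta Z_i'+\sqrt{1-\eta}Z_i'')_{i\in S}$, where $Z'$ is Gaussian with this covariance and $Z''$ is an independent standard Gaussian vector. Integrating over $Z''$, and then using H\"older's inequality and Gaussian hypercontractivity, we get
\[
\Big|\E\prod_{i\in S}\varphi(Z_i)^{b_i}\Big|\le\prod_{i\in S}\|\mathsf U_{\sqrt\eta}(\varphi^{b_i})\|_q\le\prod_{i\in S}\|\mathsf U_{\sqrt{q\eta}}(\varphi^{b_i})\|_2 .
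\]
A factor with $b_i=1$ is at most $d^{-D/8}$. A factor with $b_i=b\ge2$ is at most $\|\varphi\|_{2b}^b\le(Cb)^{Db/2}$. Expand $h_2^q$ and group the terms by the partition $\pi$ of $[q]$ recording equal indices. This gives
\[
\E h_2^q\le\sum_\pi\prod_{B\in\pi}\gamma_{|B|},\qquad\gamma_1=\sqrt n\,d^{-D/8},\qquad\gamma_b=d^{-(b-2)/4}(Cb)^{Db/2}\quad(b\ge2).
\]
For $c_0$ small, $\gamma_2\le C$ and $\gamma_b\le q^{-b}$ for all other $b\le q$. At most $q^{m/2}q^{q-m}$ partitions have their blocks of size two covering exactly a given set of $m$ elements. Hence $\E h_2^q\le2^q(Cq)^{q/2}$, that is, $\|h_2\|_q\le C\sqrt q$. Altogether $\|g\|_q\le Cq^{\ell/2}\|g\|_2$ in this range. \qed

\section{Learning above the threshold: Proofs of Theorem \ref{thm:above} and Corollary \ref{cor:lwe}}

Convexity gives $\|a\|_\rho\le\max(1,\int\rho(a)\de\mu)$. If $a$ is the density of a probability measure $\nu$ with respect to $\mu$, this integral is $\E_\nu[\rho(a)/a]$. So PEN($\beta$) implies
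\begin{equation}\label{eq:density}
\|a\|_\rho\le\E_{w\sim\nu}\big[\Lambda^\beta+C\Lambda^{\beta-1/2}\big],\qquad\Lambda=1+\log_+a(w).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:above}]
Let $a_u$ be the density of $\normal(u,I_d/(nd))$. Then $\log a_u(w)\le\frac d2(\log n+|w|^2)$, so $\|a_u\|_\rho\le C(d\log d)^\beta$ by \eqref{eq:density}. The function $a_*=\int a_u\tau(\mathrm du)$ satisfies $\|a_*\|_\rho\le CB(d\log d)^\beta$, and $|f(x;a_*)-f_*(x)|\le B/\sqrt n$ on the whole sphere. Hence $|y-f(X;a_*)|\le B+|\xi|$, and \eqref{eq:correct} gives $\|\hat a\|_\rho\le\|a_*\|_\rho+C(B+|\xi|)$. By \eqref{eq:young}, $\hat a-a_*\in C\|\hat a-a_*\|_\rho\,\cA_\beta$. Lemma \ref{lem:compare} now yields
\[
\sqrt n\,\|\hat f-f(\cdot\,;a_*)\|_\P\le2(B+|\xi|)+C\big(B(d\log d)^\beta+|\xi|\big)\log^3n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lwe}]
Let $d=k^A$ for a large constant $A$. Write $x=(x^0,x',x'')$ with $x^0\in\R$ and $x'\in\R^k$. Put $\mathsf a(x)=\lfloor kMx'/x^0\rfloor\bmod M$, which is invariant under scaling of $x$. Suppose that $x$ is standard Gaussian, and condition on $x^0$ with $|x^0|\le\sqrt k$. The entries of $kx'/x^0$ are independent with variance at least $k$, so their fractional parts are within $e^{-k}$ of uniform in total variation. By rejection sampling of each entry, followed by normalization, we can turn a uniform $\mathsf a$ into a point $x$ with $\mathsf a(x)=\mathsf a$ whose law is within $e^{-ck}$ of $\P$. We map a pair $(\mathsf a,b)$ to $(x,y)$, where $y=|x^0|\cos(2\pi b/M)$.

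For LWE pairs, w.h.p.\ all entries of $\mathsf s$ and all errors are at most $k$ in absolute value. Then $b/M=k\<\mathsf s,x'\>/x^0+O(k^{-2})$ modulo $1$. Let $h(t)=\cos(2\pi kt)\chi(t/k^4)$, where $\chi$ is a smooth compactly supported cutoff equal to $1$ on $[-1,1]$. The function
\[
f_*(x)=|x^0|\,h(\<\mathsf s,x'\>/x^0)=\int h''(t)\,\sigma(\<\mathsf s,x'\>-tx^0)\de t
\]
is of the form in Theorem \ref{thm:above}, with $B\le Ck^{10}$. Where the cutoff is active, $|x^0|\le|\<\mathsf s,x'\>|/k^4$. Hence $\E(y-f_*(x))^2\le Ck^{-4}$. For $A$ large, Theorem \ref{thm:above} gives $\|\hat f-f_*\|_\P\to0$ in probability. So $\tilde f$ has squared test error at most $1/100+o(1)$, with probability $2/3-o(1)$.

For uniform pairs, $\E[y\mid x]=0$, so every predictor has squared test error at least $1/2-o(1)$. Clipping $\tilde f(x)$ to $[-|x^0|,|x^0|]$ and estimating its error on fresh pairs distinguishes the two cases.
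\end{proof}

\section{Proof of Theorem \ref{thm:hard}: $\NP$-hardness on random covariates}\label{app:hard}

\subsection{An encoding of colorings with known moments}

\begin{lemma}\label{lem:encode}
Fix even integers $r\ge12$ and $D\ge2$. Given a sufficiently large graph, one can in polynomial time either conclude correctly that it is not 3-colorable, or compute the following: an integer $k$ proportional to its size, a harmonic homogeneous polynomial $F$ of degree $r$ on $\R^k$ with $|F(u)|\le|u|^r$, and a linear functional $\tilde\E$ on polynomials of degree at most $D$ on $\R^k$. They satisfy:
\begin{itemize}
\item[(i)] If the graph is not 3-colorable, then $|F(u)|\le(1-k^{-9})|u|^r$ for all $u$.
\item[(ii)] If it is 3-colorable, then $\tilde\E$ is the expectation over a random unit vector $u$ with $F(u)=1$. Two independent copies satisfy $\E\<u,u'\>^D\le Ck^{-D/2}$.
\end{itemize}
\end{lemma}

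\begin{proof}
{\bf Step 1. A system of local equations.}
Let $L=D+1$, and let $j$ range over $\mathbb Z_L$. All variables take values in $\mathbb F_3$. A vertex $v$ has shares $z_{v,j}$. An edge $e=(v,v')$ has signs $\varsigma_{e,l}$ and masks $m_{e,l,j}$ for $1\le l\le L$, and entries $t_{e,l,j}$ for $1\le l<L$. With the abbreviations $t_{e,0,j}=z_{v,j}-z_{v',j}$ and $t_{e,L,j}=\mathbf 1\{j=0\}$, the constraints are
\[
\varsigma_{e,l}\ne0,\qquad t_{e,l,j}=\varsigma_{e,l}\,t_{e,l-1,j}+m_{e,l,j}-m_{e,l,j+1}\qquad(1\le l\le L).
\]
Each involves at most six variables. The equations of row $l$ can be solved for the masks exactly when $\sum_jt_{e,l,j}=\varsigma_{e,l}\sum_jt_{e,l-1,j}$, and the solution is then determined by $m_{e,l,0}$. Put $\chi_v=\sum_jz_{v,j}$. Given the shares, the constraints of $e$ are therefore solvable if and only if $\chi_v\ne\chi_{v'}$, and the number of solutions is then always the same. So the system is solvable if and only if the graph is 3-colorable. For a proper coloring $\chi$, let $\pi_\chi$ be the uniform law on the solutions with these share sums.

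\medskip\noindent{\bf Step 2. Marginals do not depend on the coloring.}
Fix $D$ variables. Since $L>D$, some column $j_*$ and some row $l_*\in\{1,\dots,L\}$ index none of them. Given two proper colorings, transform a solution for $\chi$ into one for $\chi'$ as follows. Add $\chi'_v-\chi_v$ to $z_{v,j_*}$ at every vertex. Then, on every edge:
\begin{enumerate}
\item For $l=1,\dots,l_*-1$ in turn, change $t_{e,l,j_*}$ so that its equation holds.
\item Negate $\varsigma_{e,l_*}$ if the color difference along $e$ has changed sign. The sum condition of row $l_*$ now holds again.
\item Solve row $l_*$ for the masks, keeping $m_{e,l_*,0}$.
\end{enumerate}
Exchanging $\chi$ and $\chi'$ gives the inverse map, and none of the $D$ variables is changed. So their law under $\pi_\chi$ does not depend on $\chi$.

Under $\pi_\chi$ the shares of different vertices are independent, and the edges are independent given the shares. The law of the $D$ variables is therefore the same as for the bounded subgraph formed by the vertices and edges that index them. We compute it by enumeration, using any proper coloring of that subgraph. If there is none, the graph is not 3-colorable.

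\medskip\noindent{\bf Step 3. Embedding in the sphere.}
Number the variables $1,\dots,M$. For a unit vector $b=(b_{i,c})\in\R^{3M}$, put $p_{i,c}=Mb_{i,c}^2$ and
\[
H(b)=\sum_i\Big(1-\sum_cp_{i,c}\Big)^2+\sum_{\text{constraints}}\ \sum_{\text{violating }(c_i)}\ \prod_ip_{i,c_i},
\]
where the product is over the variables of the constraint. There are at most $M$ constraints, so $0\le H\le M^8$ for large $M$. If $H(b)<1/4$, each $i$ has a value $c_i$ with $p_{i,c_i}\ge1/6$. If the system has no solution, this assignment violates a constraint. Thus $H\ge6^{-6}$ on the whole sphere in that case.

The polynomial $H$ is even and has degree at most $12$. So $1-H/M^8$ agrees on the sphere with $T(b,\dots,b)$, for a symmetric $r$-linear form $T$. Let $k=3Mr$ and $F(u)=r^{r/2}T(u^1,\dots,u^r)$ for $u=(u^1,\dots,u^r)\in\R^k$. This polynomial is multilinear, hence harmonic. A symmetric form on Euclidean space attains its norm on the diagonal \cite{Ban}, and $r^{r/2}\prod_l|u^l|\le|u|^r$. This gives $|F(u)|\le|u|^r$ and (i).

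For (ii), draw a solution $(c_i)$ from $\pi_\chi$ and independent uniform signs $\epsilon_i$. Set $b_{i,c}=\epsilon_i\mathbf 1\{c=c_i\}/\sqrt M$ and $u=(b,\dots,b)/\sqrt r$. Then $H(b)=0$, so $F(u)=1$. Khintchine's inequality gives the bound on $\E\<u,u'\>^D$. A monomial of degree at most $D$ in $u$ involves at most $D$ variables. We define $\tilde\E$ on it using the marginal computed in Step 2.
\end{proof}

\subsection{The reduction}

\noindent{\bf Step 1. Parameters.}
Fix an even $r\ge\max(12,4\beta+4)$. Next fix an integer $A$ so large that, for $d=k^A$ and all large $k$,
\begin{equation}\label{eq:A}
k^{r+60}\le\min\big(d^{1/4},\ d^\eps,\ \sqrt n/d^\beta\big).
\end{equation}
This is possible because $\kappa>2\beta$. Finally fix an even $D\ge\max(r,2A(\kappa+1))$. Apply Lemma \ref{lem:encode}, let $d=k^A$, and identify $\R^k$ with the first $k$ coordinates of $\R^d$. Put $\gamma=k^{-9}$ and $\eta=\gamma^2$.

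For $\alpha\in[0,\infty)\times(0,\infty)$ define
\[
I(\alpha)=\tfrac12(|\alpha|^2-1)-\log\alpha_2\ \ge\ \tfrac12\alpha_1^2,\qquad W(\alpha)=\alpha_1^r|\alpha|^{1-r}.
\]
The ratio $W/I^\beta$ tends to $0$ as $\alpha\to(0,1)$, because $r>2\beta$. It also tends to $0$ as $|\alpha|\to\infty$, because $\beta>1/2$, and as $\alpha_2\to0$. So it attains a maximum $\Gamma\in(0,\infty)$. A grid search in a fixed compact set finds $\alpha$ with $W(\alpha)\ge(1-\eta)\Gamma I(\alpha)^\beta\ge c$. Set $R_0=(dI(\alpha))^\beta$.

\medskip\noindent{\bf Step 2. The target and the test.}
For a unit vector $u$, let $a_u$ be the density of $\nu_u=\normal(\alpha_1u,\alpha_2^2I_d/d)$ with respect to $\mu$. Then $f(x;a_u)=\tilde\sigma(\<u,x\>)$, where $\tilde\sigma(t)=\E\sigma(\alpha_1t+\alpha_2Z)$ and $Z\sim\normal(0,1)$. Let $\tilde\sigma_D$ be the polynomial of degree at most $D$ with $\tilde\sigma_D(\<u,\cdot\>)=P_{\le D}\tilde\sigma(\<u,\cdot\>)$. The target is
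\[
f_*(x)=\tilde\E_u\,\tilde\sigma_D(\<u,x\>).
\]
By the Funk--Hecke formula, there are numbers $c_\sigma,\tilde c$ such that every harmonic homogeneous $Y$ of degree $r$ satisfies
\[
\E_x[Y(x)\sigma(\<x,w\>)]=c_\sigma|w|^{1-r}Y(w),\qquad\E_x[Y(x)\tilde\sigma_D(\<x,u\>)]=\E_x[Y(x)\tilde\sigma(\<x,u\>)]=\tilde c\,Y(u).
\]
Taking $Y(w)=\mathrm{Re}(w_1+\mathrm iw_2)^r$ and $u=e_1$ shows that $c_\sigma\to\sigma_r\ne0$, and that
\[
\tilde c/c_\sigma=\E_{w\sim\nu_{e_1}}[|w|^{1-r}Y(w)]=W(\alpha)+O(d^{-1/2}).
\]
The last step holds because the integrand is a Lipschitz function of $(w_1,w_2,|w_{>2}|)$.

The reduction draws $X$, and sets $y=f_*(X)$ and $\lambda_i=F(x_i)/(nc_\sigma)$. It accepts if both of the following hold:
\[
\<\lambda,y\>\ge(1-\eta)W(\alpha),\qquad\text{the algorithm's output on $(X,y)$ is at most }(1+3\eta)R_0 .
\]
The coefficients of $\tilde\sigma_D$ and the number $c_\sigma$ are obtained from integrals in bounded dimension. Computing them to a small enough inverse polynomial accuracy suffices, since all the estimates below have inverse polynomial slack. So the reduction runs in polynomial time.

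\medskip\noindent{\bf Step 3. Colorable graphs are accepted.}
Here $f_*=\E_u\tilde\sigma_D(\<u,\cdot\>)$ and $F(u)=1$, so $\<\lambda,y\>$ has mean $\tilde c/c_\sigma$. We have $\E F(x)^4\le Ck^{2r}$, and $\E f_*(x)^4\le C$ by hypercontractivity. The variance of $\<\lambda,y\>$ is thus at most $Ck^r/n=o(\eta^2)$, and the first test passes w.h.p.

Write $w=\alpha_1u+\alpha_2z/\sqrt d$ with $z$ standard Gaussian. Then
\[
\log a_u(w)=dI(\alpha)+\tfrac12(\alpha_2^2-1)(|z|^2-d)+\sqrt d\,\alpha_1\alpha_2\<u,z\>.
\]
By \eqref{eq:density}, the mixture $a_*=\E_ua_u$ has $\|a_*\|_\rho\le(1+Cd^{-1/2})R_0$. By the addition formula, \eqref{eq:gegen} and Lemma \ref{lem:encode}(ii),
\[
\|f(\cdot\,;a_*)-f_*\|_\P^2=\sum_{j>D}\|P_j\tilde\sigma(\<e_1,\cdot\>)\|_\P^2\ \E Q_j(\<u,u'\>)\le Ck^{-D/2}\le\frac C{nd}.
\]
Hence $|f(X;a_*)-y|\le d^{-1/4}$ w.h.p., and \eqref{eq:correct} gives $R\le(1+\eta)R_0$. Since $d^{-\eps}\le\eta$, the reduction accepts with probability at least $2/3-o(1)$.

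\medskip\noindent{\bf Step 4. Other graphs are rejected.}
Write $g_\lambda=g_0+g_1$, where $g_0(w)=\E_Xg_\lambda(w)=|w|^{1-r}F(w)$. By symmetrization and Lemma \ref{lem:signs}, $\E[g_1]_\beta\le C\E|\lambda|\le Ck^{r/2}/\sqrt n$. So by \eqref{eq:young} and \eqref{eq:A}, w.h.p.
\begin{equation}\label{eq:g1}
\Big|\int\hat ag_1\de\mu\Big|\le\eta R/d^\beta .
\end{equation}

To treat $g_0$, let $d'=d-k$ and $\alpha(w)=\sqrt{d/d'}\,(|w_{\le k}|,|w_{>k}|)$. Put
\[
J=d'I(\alpha(w))=\tfrac d2|w_{\le k}|^2+\tfrac{d'}2(v-1-\log v),\qquad v=\tfrac d{d'}|w_{>k}|^2 .
\]
Under $\mu$ the two terms are independent. The first is $\chi_k^2/2$. By Chernoff's bound, the second exceeds $z$ with probability at most $2e^{-z}$. Hence
\[
\int e^{(1-\eta)J}\de\mu\le2\eta^{-k/2-1}\le e^{Ck\log k}.
\]
By Lemma \ref{lem:encode}(i), $|g_0(w)|\le(1-\gamma)W(\alpha(w))\le(1-\gamma)\Gamma(J/d')^\beta$. Set
\[
t=\frac{(1-\gamma)\Gamma}{((1-3\eta)d')^\beta},\qquad b=|g_0|/t,\qquad\text{so that}\qquad b^{1/\beta}\le(1-3\eta)J .
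\]
We bound $\int\rho^*(b)\de\mu$ by considering two regions.
\begin{itemize}
\item On $\{J\ge\eta^{-3}\}$, \eqref{eq:s} gives $\rho^*(b)\le\exp((1-3\eta)J+C\sqrt J)\le\exp((1-\eta)J-\eta^{-2})$. This region contributes at most $\eta$.
\item On $\{J<\eta^{-3}\}$, \eqref{eq:A} gives $I(\alpha(w))\le d^{-1/2}$. Then $\alpha_2(w)\ge1/2$ and $\alpha_1(w)^2\le2d^{-1/2}$. So $b\le Cd^{\beta-r/4}\le C/d$, and $\rho^*(b)\le Cb\le\eta$.
\end{itemize}
By \eqref{eq:young}, $|\int\hat ag_0\de\mu|\le(1+2\eta)tR$. If \eqref{eq:g1} holds and the first test passes, then
\[
(1-\eta)^2\,\Gamma I(\alpha)^\beta\le\<\lambda,y\>=\int\hat ag_\lambda\de\mu\le(1-\gamma+C\eta)\,\Gamma R/d^\beta .
\]
As $\eta=\gamma^2$, this forces $R\ge(1+\gamma/2)R_0$, and a correct output fails the second test. So the reduction rejects with probability at least $2/3-o(1)$. This places 3-colorability in $\BPP$. \qed

\begin{proof}[Proof of Corollary \ref{cor:f1}]
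Run the same reduction with $\beta=1/2$ in \eqref{eq:A}, with $\tilde\sigma=\sigma$, and with $W(\alpha)$ and $R_0$ replaced by $1$. In Step 3, use the law of $u$ in place of $a_*$. It has total variation $1$, and the correction $b$ from \eqref{eq:correct} adds at most $\int|w||b|\de\mu\le Cd^{-1/4}$. In Step 4, we have $|g_0|\le1-\gamma$ on the unit sphere. Symmetrization and contraction give $\E\sup_{|w|=1}|g_1(w)|\le C\sqrt d\,\E|\lambda|=o(\eta)$. So w.h.p., if the first test passes, every interpolating measure has total variation at least $(1-\eta)/(1-\gamma+\eta)\ge1+\gamma/2$.
\end{proof}

\section{Useful technical facts}\label{app:tools}

\subsection{Spherical harmonics}

Let $\mathsf d_j$ be the dimension of the space of spherical harmonics of degree $j$. It increases with $j$, and $\mathsf d_j\ge c_jd^j$. Such harmonics satisfy $\|Y\|_q\le(q-1)^{j/2}\|Y\|_2$ for $q\ge2$, under the uniform probability measure \cite{Bec}. On the unit sphere, $P_j$ has kernel $\mathsf d_jQ_j(\<\omega,\omega'\>)$, where $Q_j$ is the Gegenbauer polynomial with $Q_j(1)=1$. Laplace's formula states that $Q_j(t)=\E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^j$, where $\zeta$ is a coordinate of a uniform point of $\S^{d-2}(1)$. The squared modulus of the base is at most $\min(1,t^2+\zeta^2)$. Hence
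\begin{equation}\label{eq:gegen}
|Q_j(t)|\le C_m(t^{2m}+d^{-m})\qquad\text{for all }j\ge2m,\ |t|\le1 .
\end{equation}
Define the radial average $\bar a(\omega)=\E[\,|w|a(w)\mid w/|w|=\omega]$, so that $\|\bar a\|_2\le\|a\|_2$. By homogeneity, $f(x;a)=\int\sigma(\<x,\omega\>)\bar a(\omega)\de\omega$. The Funk--Hecke formula gives numbers $\xi_j$ with
\begin{equation}\label{eq:funk}
\|P_jf(\cdot\,;a)\|_\P^2=\xi_j^2\|P_j\bar a\|_2^2,\qquad\sum_j\xi_j^2\,\mathsf d_j=\|\sigma(\<\cdot,e_1\>)\|_\P^2=\tfrac12 .
\end{equation}

\subsection{Two empirical process bounds}

\begin{lemma}\label{lem:signs}
Let $\theta>1/2$, $v\in\R^m$ and $z_1,\dots,z_m\in\S^{d-1}(\sqrt d)$. For independent uniform signs $\epsilon_i$, the function $h=\sum_i\epsilon_iv_i\sigma(\<z_i,\cdot\>)$ satisfies $\E_\epsilon[h]_\theta\le C|v|$.
\end{lemma}
\begin{proof}
For an integer $j\ge1$, let $t_j$ be the largest $t$ with $\mu(|h|\ge t)\ge e^{-j}$. By Gaussian concentration, the points within distance $C\sqrt{j/d}$ of $\{|h|\ge t_j\}$ have measure at least $1/2$. Hence
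\[
t_j\le2\int\sup_{|w'|\le C\sqrt{j/d}}|h(w+w')|\,\mu(\mathrm dw).
\]
After taking $\E_\epsilon$, the contraction principle removes $\sigma$ at the cost of a factor $2$. This gives $\E_\epsilon t_j\le C\sqrt j\,|v|$. Since $t_j$ is nondecreasing, $T=\sup_jj^{-\theta}t_j$ is at most $C\sum_{l\ge0}2^{-l\theta}t_{2^l}$, and so $\E_\epsilon T\le C|v|$. Finally, $\mu(|h|>Tj^\theta)\le e^{-j}$ for all $j$, which implies $[h]_\theta\le CT$.
\end{proof}

Let $\cA_\theta$ be the set of $a$ such that $|\int ah\de\mu|\le[h]_\theta$ for all $h$. The proof of the next lemma follows \cite{RV,SST}.

\begin{lemma}\label{lem:compare}
Let $\theta>1/2$. W.h.p., every $f=f(\cdot\,;a)$ with $a\in\cA_\theta$ satisfies
\[
|f(X)|\le2\sqrt n\,\|f\|_\P+2\log^3n,\qquad\sqrt n\,\|f\|_\P\le2|f(X)|+\log^3n .
\]
\end{lemma}
\begin{proof}
These functions form a convex, symmetric class $\cH$, bounded uniformly by a constant. If $\cH$ shatters $m$ points with margin $t$, then
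\[
mt\le\E_\epsilon\sup_{f\in\cH}\sum_i\epsilon_if(z_i)\le C\sqrt m
\]
by Lemma \ref{lem:signs}. So its fat-shattering dimension satisfies $\mathrm{fat}(t)\le C/t^2$. By \cite{ABCH}, the logarithm of the covering number at scale $t$, in the supremum norm on $n$ points, is at most $C\,\mathrm{fat}(t/4)\log^2(n/t)$. This is at most $Ct^{-2}\log^2n$ for $t\ge1/n$.

Let $L=\log^3n$, $\cH_0=\{f\in\cH:\sqrt n\|f\|_\P\le L\}$ and $\Delta=\sup_{\cH_0}\big||f(X)|^2-n\|f\|_\P^2\big|$. Given $X$, the process $\sum_i\epsilon_if(x_i)^2$ on $\cH_0$ has sub-Gaussian increments for the metric $2\sup_{h\in\cH_0}|h(X)|\cdot\max_i|f(x_i)-f'(x_i)|$. Symmetrization and Dudley's bound, stopped at scale $1/n$, give
\[
\E\Delta\le C+C\log^2n\ \E\sup_{\cH_0}|f(X)|\le C+C\log^2n\,\sqrt{\E\Delta+L^2}.
\]
Thus $\E\Delta\le C\log^5n$, and $\Delta\le L^2/2$ w.h.p. This proves both bounds on $\cH_0$. For $f\notin\cH_0$, rescaling $f$ so that $\sqrt n\|f\|_\P=L$ shows that $|f(X)|^2/(n\|f\|_\P^2)\in[1/2,3/2]$.
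\end{proof}

\end{document}
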